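# Polylogarithmically Many Invited Leaders Suffice for Opinion Diversity in Bounded-Degree Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many leaders with opinions 0 and 1 are needed to make the opinions in a French-DeGroot network diverse. Let the network be connected, undirected, and unweighted, with $n$ members, bounded degree, and a fixed excluded minor. We prove that $O(\log^2 n)$ invited leaders, each linked to one member, can bring the distribution of opinions within any fixed distance of any target distribution. In particular, they nearly maximize the Simpson and Shannon indices for any fixed number of bins. If the leaders must be existing members, the same bound holds for targets supported on $\{0,1\}$. For bounded-degree planar networks, we improve the bound to $O(\log^{3/2}n\,\sqrt{\log\log n})$ and show that the exponent $3/2$ is optimal.

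## I. Introduction

When the members of a social network repeatedly average their neighbors' opinions, the network moves toward consensus. Leaders who never change their opinions can prevent this. Mackin and Patterson [1] proposed placing opposing leaders so that the other members' opinions cover the whole interval $[0,1]$, and they measured the outcome with the Simpson and Shannon indices. They solved the problem for one leader of each opinion in paths, cycles, and certain trees, and left more general graphs and multiple leaders open.

With multiple leaders, the first question is how many are needed. One approach is to cut the network into small pieces and control every node on the cuts. In planar graphs, and more generally in graphs with an excluded minor, this takes $O(\sqrt n)$ nodes [6], [7]. The square grid shows that such cuts cannot be smaller.

We show that a polylogarithmic number of leaders suffices, although so few nodes may not disconnect the network at all. Our results concern connected, undirected, unweighted graphs of bounded degree, and we state them here for a fixed accuracy.

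- If the graph excludes a fixed minor, then $O(\log^2 n)$ binary leaders, invited from outside and each linked to one member, can approximate any prescribed opinion distribution. Converting that many existing members into leaders can approximate any prescribed split between opinions 0 and 1.
- If the graph is planar, then $O(\log^{3/2}n\,\sqrt{\log\log n})$ leaders suffice for both tasks.
- Some planar graphs of degree four remain near consensus unless $\Omega(\log^{3/2}n)$ leaders are used.

Thus, for any fixed number of bins greater than two, near-maximal diversity in bounded-degree planar networks takes $(\log n)^{3/2+o(1)}$ invited leaders in the worst case.

The proof treats random walks as voters and elects a small set of nodes so that no node is likely to be visited before the walk reaches this set. We then represent the overlap between the influences of the elected nodes by routes in the graph. The main step shows that two such routes rarely meet, which lets us divide the elected nodes into nearly independent groups.

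*Related Work:* Leader placement has been studied with the goal of maximizing the average opinion [4], and of controlling disagreement and polarization between two parties [5]. Acemoglu et al. [2] proved that most opinions are nearly equal when the mixing time, multiplied by the stationary weight of the leaders, is small. Como and Fagnani [3] gave conditions for polarization in a family of two-community networks. We know of no earlier upper bound for planar or minor-free networks that improves on the one given by cuts.

We rely on the stable committee theorem of Jiang, Munagala, and Wang [8] and on the separator theorem for region intersection graphs. The latter was stated by Lee [9], whose proof contained an error, and was proved by Davies et al. [10]. Weighting edges by expected traversal counts comes from [11], [12], and relating the energy of a flow to its intersections comes from [13]. Non-crossing current lines underlie the square tilings with which Benjamini and Schramm [14] constructed harmonic functions on infinite planar graphs.

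Section II describes the model and the problem. Section III contains the upper and lower bounds, Section IV illustrates the role of the assumptions, and Section V concludes. Two longer proofs appear in the Appendix.

## II. System Model

The members form a connected, simple, undirected, unweighted graph $G=(V,E)$ with $n$ nodes, maximum degree at most $\Delta$, and Laplacian $L$. Every leader has a fixed opinion, either 0 or 1. We distinguish two kinds of leader.

- A *converted leader* is a node of $V$, as in [1].
- An *invited leader* is a new node, joined by one edge to a node of $V$. Several invited leaders may be joined to the same node.

The other $n_f$ nodes are followers. A follower $v$ with neighbor set $\mathcal N_v$, which includes any invited leaders, obeys
$$\dot x_v=-\sum_{u\in\mathcal N_v}(x_v-x_u).$$
If there is at least one leader, the opinions converge to the unique vector $\hat x$ in which each follower holds the average opinion of its neighbors. All entries of $\hat x$ lie in $[0,1]$.

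### A. Diversity Performance Measures

Divide $[0,1]$ into $R$ bins of equal length, and let $c_i$ count the followers whose opinions lie in bin $i$.

**Definition 1** ([1]). The *Simpson* and *Shannon Opinion Diversity Indices* are
$$\mathcal O_{\rm Sim}=1-\frac{\sum_i c_i(c_i-1)}{n_f(n_f-1)},\qquad \mathcal O_{\rm Shan}=-\sum_i\frac{c_i}{n_f}\ln\frac{c_i}{n_f}.$$

As $n_f$ grows, their largest possible values tend to $1-1/R$ and $\ln R$.

**Definition 2.** The *opinion distribution* is $\mu_{\hat x}=\frac1n\sum_{v\in V}\delta_{\hat x_v}$. Its Wasserstein distance $W_1(\mu_{\hat x},\nu)$ from a distribution $\nu$ is the minimum of $\mathbb E|U-U'|$ over couplings with $U\sim\mu_{\hat x}$ and $U'\sim\nu$.

### B. Problem Formulation

Given a target distribution $\nu$ on $[0,1]$ and an accuracy $\varepsilon$, the *leader budget problem* is
$$\text{minimize the number of leaders}\quad\text{subject to}\quad W_1(\mu_{\hat x},\nu)\le\varepsilon. \tag{LB}$$
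Both indices are nearly maximized when $\varepsilon$ is small and $\nu$ is uniform on the midpoints of the bins.

## III. Analysis

We use standard facts about random walks and electrical networks, for which see [15].

### A. Minor-Free and Planar Graphs

Let
$$\Lambda=\begin{cases}(\ln n)^{3/2}(\ln\ln n)^{1/2}&\text{if $G$ is planar,}\\ (\ln n)^2&\text{otherwise.}\end{cases}$$

**Theorem 1.** *For all $\Delta$ and $t$, there is a constant $C$ with the following property. Let $G$ have maximum degree at most $\Delta$ and no $K_t$ minor, let $0<\varepsilon<1$, and let $n\ge16/\varepsilon$.*

*(a) For every distribution $\nu$ on $[0,1]$, the constraint in (LB) can be met with at most $C\varepsilon^{-14}\Lambda$ invited leaders.*

*(b) For every distribution $\nu$ on $\{0,1\}$, it can be met with at most $C\varepsilon^{-13}\Lambda$ converted leaders.*

We derive this from a theorem about random walks. For a nonempty set $S\subseteq V$, let $X_0,\dots,X_\tau$ be a simple random walk on $G$ that starts at a uniformly random node and stops as soon as it is in $S$.

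**Theorem 2.** *Let $G$ have maximum degree at most $\Delta$ and no $K_t$ minor, let $0<\eta<1$, and let $n\ge\max(16,1/\eta)$. There are a set $S$ of at most $C(\Delta,t)\,\eta^{-13}\Lambda$ nodes and a partition of $V$ into parts of size at most $\eta n$ such that $X_0$ and $X_\tau$ lie in the same part with probability at least $1-\eta$.*

The proof requires five lemmas. The first selects $S$. Let $p(y)$ be the probability that $y\in\{X_0,\dots,X_\tau\}$.

**Lemma 1.** *For every integer $1\le k\le n$, there is a nonempty set $S$ with $|S|\le k$ and $p(y)\le33\Delta/k$ for all $y\in V$.*

*Proof.* We use the following case of [8, Theorem 1]. If finitely many voters each rank a set of candidates, then there is a set $S$ of at most $k$ candidates such that each $y\notin S$ is ranked above all of $S$ by less than a $32/k$ fraction of the voters. Enlarging $S$ preserves this property, so we may take $S$ nonempty.

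A walk that runs until it has visited every node ranks $V$ by time of first visit. Each ranking has rational probability, so a finite electorate represents this distribution exactly. The resulting set $S$ has $p(y)<32/k$ for $y\notin S$. A walk that visits $y\in S$ either starts there or arrives from a neighbor outside $S$. Hence $p(y)\le1/n+32\Delta/k\le33\Delta/k$. ∎

Let $\phi(x)$ be the expected number of visits to $x$ before time $\tau$, divided by $\deg x$. Then $\phi=0$ on $S$, and for $x\notin S$,
$$(L\phi)(x)=1/n,\qquad n^{-2}\le\phi(x)\le n-1. \tag{1}$$
The upper bound holds because $\phi(x)$ is at most the effective resistance from $x$ to $S$.

From now on, we ignore edges with both ends in $S$. For every other edge $e=xy$, define
$$w(e)=\phi(x)+\phi(y),\qquad\theta(e)=|\phi(x)-\phi(y)|.$$
Thus $w(e)$ is the expected number of traversals of $e$, and $\theta(e)$ is the net current through it. For functions $g$ on nodes and $N$ on edges, let
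$$\mathcal E(g)=\sum_{e=xy}w(e)(g(x)-g(y))^2,\qquad\|N\|^2=\sum_e\frac{N(e)^2}{w(e)}.$$

**Lemma 2.** *(a) For each $y\in V$, there is a function $g_y$ with $g_y(y)=1$, $g_y=0$ on $S\setminus\{y\}$, and $\mathcal E(g_y)\le2p(y)$. (b) $\|\theta\|^2\le6\ln n$.*

*Proof.* (a) If $y\in S$, take the indicator of $y$, whose energy is $\sum_{x\sim y}\phi(x)\le p(y)$. Otherwise, let $g(x)$ be the probability that a walk from $x$ reaches $y$ before $S$. Expanding edge by edge and using (1),
$$\langle\phi g,Lg\rangle=\tfrac12\mathcal E(g)+\tfrac12\langle g^2,L\phi\rangle\ge\tfrac12\mathcal E(g).$$
Since $Lg$ vanishes outside $S\cup\{y\}$, the left side equals $\langle\phi,Lg\rangle=\langle L\phi,g\rangle=p(y)$.

(b) Let $\psi=\ln(1+n^2\phi)$. By (1), every edge $e=xy$ satisfies
$$|\psi(x)-\psi(y)|\ge\frac{\theta(e)}{n^{-2}+\max(\phi(x),\phi(y))}\ge\frac{\theta(e)}{2w(e)}.$$
Therefore $\frac12\|\theta\|^2\le\langle\psi,L\phi\rangle\le3\ln n$. ∎

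Let $h_s(x)$ be the probability that a walk from $x$ stops at $s\in S$, and let
$$\pi(s,z)=\frac1n\sum_{x\in V}h_s(x)h_z(x).$$
This is the probability that two independent walks from the same random node stop at $s$ and $z$.

A *route* is a finite sequence of consecutively adjacent nodes that begins and ends in $S$. Some contiguous parts of a route, possibly single nodes, are designated as *marked pieces*. Given a list of $M$ routes, let $N(e)$ count the traversals of $e$, and let $N'(e)$ count those inside marked pieces. An ordered pair $(i,j)$, with $i=j$ allowed, is a *contact* if a marked piece of route $i$ shares a node with route $j$.

**Lemma 3.** *Let $n\ge16$ and $1\le|S|\le k\le n$. For some $M$, there is a list of $M$ routes with the following properties.*

*(i) Exactly $M\pi(s,z)$ routes go from $s$ to $z$, for all $s,z\in S$.*

*(ii) There are at most $20M\ln n$ marked pieces, and $\|N/M\|^2\le64\ln n$.*

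*(iii) $\|N'/M\|^2\le8\ln k$.*

*(iv) If $G$ is planar, the routes can be drawn as plane curves so that routes with a common end meet, and curves $i$ and $j$ meet only if $(i,j)$ or $(j,i)$ is a contact.*

The next lemma is the main step. It holds in every graph.

**Lemma 4.** *Let $n\ge16$ and $p(y)\le\kappa$ for all $y$. Suppose $M$ routes satisfy (i) and (ii), and $\|N'/M\|^2\le\rho'$, where $1\le\rho'\le64\ln n$. If there are $qM^2$ contacts, then, for an absolute constant $C_0$,*
$$q^2\le C_0\,\kappa\sqrt{\rho'}\,(\ln n)^{3/2}.$$

Lemmas 3 and 4 are proved in the Appendix.

**Lemma 5** ([9], [10]). *For each $t$, there is a constant $c_t$ with the following property. Suppose the intersection graph of $M$ connected subgraphs of a $K_t$-minor-free graph has at most $m$ edges. Then deleting at most $c_t\sqrt m$ of its vertices leaves components of size at most $2M/3$. The case $t=5$ includes intersection graphs of plane curves.*

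We can now prove the two theorems.

*Proof of Theorem 2.* We may assume $t\ge5$. Let $\gamma=\eta/3$ and $k=\lfloor C\eta^{-13}\Lambda\rfloor$, with $C=C(\Delta,t)$ large. If $k\ge n$, take $S=V$ and singleton parts. Otherwise, take $S$ from Lemma 1 and the routes from Lemma 3. We define a graph $\Gamma$ on the routes and apply Lemma 4 with $\kappa=33\Delta/k$.

*Case 1: $G$ is not planar.* Replace the marking by one in which each whole route is a single marked piece. Join two routes in $\Gamma$ if they share a node. With $\rho'=64\ln n$, we obtain $q^2=O(\Delta(\ln n)^2/k)$.

*Case 2: $G$ is planar.* Keep the marking, and let $\Gamma$ be the intersection graph of the curves in (iv). With $\rho'=8\ln k$, we obtain $q^2=O(\Delta\sqrt{\ln k}\,(\ln n)^{3/2}/k)$. Here $\sqrt{\ln k}=O(\sqrt{\ln C}\,\eta^{-1}\sqrt{\ln\ln n})$.

In both cases, a sufficiently large $C$ gives $q^2\le(\gamma^3/(3c_t))^4$. Moreover, $\Gamma$ has at most $qM^2$ edges, and routes with a common end are adjacent.

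Apply Lemma 5 recursively to every component with more than $\gamma M$ routes. There are at most $1+\log_{3/2}(1/\gamma)\le3/\gamma$ levels, each with at most $1/\gamma$ applications. The number of deleted routes is therefore at most
$$3\gamma^{-2}c_t\sqrt q\,M\le\gamma M.$$

The ends of the routes in each remaining component form a subset of $S$, and these subsets are disjoint. Adding singletons, we obtain a partition of $S$ into groups $A_i$. A route between different groups must have been deleted. A route that starts in $A_i$ was either deleted or belongs to one particular component. Writing $h_{A_i}=\sum_{s\in A_i}h_s$, property (i) gives
$$\frac1n\sum_x\sum_i h_{A_i}(x)^2\ge1-\gamma,\qquad\mathbb P(X_\tau\in A_i)\le2\gamma.$$

Assign each node $x$ to a part $V_i$ for which $h_{A_i}(x)$ is largest. Then $A_i\subseteq V_i$. Since $\max_i h_{A_i}(x)\ge\sum_i h_{A_i}(x)^2$, the walk stops in its own part with probability at least $1-\gamma$. Finally, $|V_i|/n\le\mathbb P(X_\tau\in A_i)+\gamma\le\eta$. ∎

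*Proof of Theorem 1.* Apply Theorem 2 with $\eta=\varepsilon/3$. Divide $[0,1]$ into intervals $I_i$ of lengths $|V_i|/n$, and let $\alpha_i$ be the value of the quantile function of $\nu$ at the midpoint of $I_i$. The quantile function is monotone with values in $[0,1]$, so
$$W_1\Big(\sum_i\frac{|V_i|}{n}\delta_{\alpha_i},\ \nu\Big)\le\eta. \tag{2}$$

For (b), each $\alpha_i$ is 0 or 1, and we convert every $s\in S\cap V_i$ into a leader with opinion $\alpha_i$.

For (a), join $d=\lceil(\Delta+1)/\eta\rceil$ invited leaders to each $s\in S\cap V_i$, of which $\lfloor\alpha_id\rfloor$ have opinion 1. The equilibrium equation at $s$ gives $\big|d\hat x_s-\lfloor\alpha_id\rfloor\big|\le\Delta$, so $|\hat x_s-\alpha_i|\le\eta$.

In both cases, $\hat x_v=\sum_sh_s(v)\hat x_s$ for every $v\in V$. By Theorem 2,
$$\frac1n\sum_i\sum_{v\in V_i}|\hat x_v-\alpha_i|\le2\eta.$$
Together with (2), this proves the accuracy bound. We used $d|S|$ leaders in (a) and $|S|$ leaders in (b). ∎

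If converted leaders may hold any opinion in $[0,1]$, as in [2], the same proof gives (b) for every $\nu$.

### B. Cylinder Graphs

We next show that the planar exponent cannot be lowered. The example is a cylinder along which walks drift. The drift makes walks hard to intercept, and the cylinder is long enough for them to forget where they started.

**Theorem 3.** *For every $0<\varepsilon<1$, there is a $c>0$ such that, for all sufficiently large $n$, some connected planar graph with $n$ nodes and maximum degree four has the following property. For every nonempty placement of at most $c(\ln n)^{3/2}$ leaders, converted or invited, at least $(1-\varepsilon)n$ nodes have opinions within $\varepsilon$ of a common value.*

*Proof.* Let $T=\lfloor\frac18\log_2n\rfloor$, $a=2^T$, $\omega=\lfloor\sqrt T/A\rfloor$, and $m=\omega a$, where $A=A(\varepsilon)$ is chosen below.

*Construction.* Start with the cylindrical grid $\mathbb Z_m\times\{0,\dots,aT\}$. Give the vertical edges between rows $l-1$ and $l$ conductance $\xi_l=2^{\lceil l/a\rceil}$, and set $\xi_0=\xi_{aT+1}=0$. Give the horizontal edges in row $l$ conductance $(\xi_l+\xi_{l+1})/2$.

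Replace each edge of conductance $\xi$ by a path of $3\cdot2^T/\xi$ unweighted edges. This uses $O(\omega T8^T)$ nodes, which is at most $\sqrt n$ for large $n$. Arrange the remaining nodes in $m$ paths whose lengths differ by at most one, and attach one path to each node of row 0. The resulting graph is planar and has maximum degree four.

Suppose there are $k$ leaders. Call a node *affected* if it is converted or joined to an invited leader. Let $Z$ contain the affected grid nodes, together with the grid ends of every added path that has an affected non-grid node. Then $|Z|\le2k$. At every grid node outside $Z$, the vector $\hat x$ is harmonic for the weighted cylinder, and it is constant on the attached path if there is one.

Run the random walk on the weighted cylinder in continuous time at rate 2, until the time $\zeta$ at which it reaches row $aT$. In every row, a step is horizontal with probability $1/2$. Hence the two coordinates are independent, and the horizontal one is a rate-1 simple random walk on $\mathbb Z_m$.

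*The walk forgets its start.* For each $j=1,\dots,T$, after first reaching row $(j-\frac12)a$, the vertical coordinate is a simple random walk until it has moved a distance $a/2$. By Kolmogorov's inequality, this takes time at least $a^2/8$ with probability at least $1/2$. These $T$ periods are disjoint and have independent lengths. By Chebyshev's inequality, with probability at least $1-4/T$,
$$\zeta\ge Ta^2/32\ge A^2m^2/32.$$
The walk on $\mathbb Z_m$ mixes in time $O(m^2)$. So, for large $A$ and $n$, the exit position from every start in row 0 is within $\varepsilon/2$ of uniform in total variation.

*The walk rarely visits a given node.* Start uniformly in row 0, and let $y$ be in row $l<aT$. Put $d=\min(a,aT-l)$ and $\xi=\xi_{l+1}$. The probability of visiting $y$ is the potential at $y$, when a unit current enters uniformly at row 0 and row $aT$ is grounded, divided by the effective resistance from $y$ to row $aT$. The potential is
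$$\sum_{i=l+1}^{aT}\frac1{m\xi_i}\le\frac{2d}{m\xi}.$$

The edge boundaries of the squares of radii $r=0,\dots,d-1$ around $y$ are disjoint cuts. Each has at most $4(2r+1)$ edges, all of conductance at most $2\xi$. By the Nash-Williams inequality, the resistance is at least $\ln(d+1)/(16\xi)$. The visiting probability is therefore at most
$$\frac{32d}{m\ln(d+1)}\le\frac{32a}{m\ln(a+1)}\le\frac{47}{\omega T}.$$
For $y$ in row $aT$, the probability is $1/m$, which satisfies the same bound.

*Conclusion.* Let $k\le\varepsilon^2\omega T/800$. The walk then visits $Z$ with probability at most $\varepsilon^2/8$. By Markov's inequality, all but an $\varepsilon/4$ fraction of the starts $v$ in row 0 lead to $Z$ with probability at most $\varepsilon/2$.

For such $v$, optional stopping shows that $\hat x_v$ is within $\varepsilon$ of the average opinion in row $aT$. The paths attached to these nodes share their opinions and contain at least $(1-\varepsilon)n$ nodes when $n$ is large. Since $\omega T$ has order $(\ln n)^{3/2}$, the theorem follows. ∎

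**Corollary 1.** *Fix $\Delta$, $t$, $R\ge2$, and $0<\delta\le1/10$, and let $n$ be sufficiently large.*

*(a) In every $K_t$-minor-free network of maximum degree at most $\Delta$, $O(\Lambda)$ invited leaders can achieve $\mathcal O_{\rm Sim}\ge1-1/R-\delta$ and $\mathcal O_{\rm Shan}\ge\ln R-\delta$. For $R=2$, $O(\Lambda)$ converted leaders also suffice.*

*(b) For $R\ge3$, some planar networks of maximum degree four need $\Omega((\ln n)^{3/2})$ leaders to achieve either inequality.*

*Proof.* For (a), apply Theorem 1 with $\nu$ uniform on the bin midpoints, or uniform on $\{0,1\}$ for converted leaders. Each $c_i/n_f$ is then within $2R\varepsilon+o(1)$ of $1/R$, and it suffices to take $\varepsilon$ small.

For (b), apply Theorem 3 with $\varepsilon<1/(2R)$. All but $\varepsilon n$ opinions lie in two bins. For small $\varepsilon$ and large $n$, the indices are therefore below $1/2+1/20$ and $\ln2+1/20$, respectively. ∎

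## IV. Examples

Three examples show why Theorem 1 needs its assumptions.

*Bounded degree.* A star is planar. With $k$ leaders, at least $n-k-1$ of its leaves have the same opinion as the center. Diversity therefore requires $\Omega(n)$ leaders.

*An excluded minor.* The three-dimensional torus has degree six. With $o(n^{1/3})$ leaders, almost all of its opinions are asymptotically equal [2], [3].

*Invited leaders.* On a path with converted binary leaders, the opinions between consecutive leaders are either constant or evenly spaced from 0 to 1. At most half of all nodes can then have opinions in $(0.4,0.6)$. Hence converted binary leaders cannot approximate the target $\delta_{1/2}$, and Theorem 1(b) does not extend to all targets.

## V. Conclusion

We have shown that polylogarithmically many invited leaders can approximate any opinion distribution in a bounded-degree network with an excluded minor. In the planar case, we determined the worst-case number up to a factor of $O(\sqrt{\log\log n})$. These are existence results, and we have not analyzed the time needed to compute a placement. It remains open whether the exponent $3/2$ holds for every excluded minor, and whether polylogarithmically many converted binary leaders can nearly maximize the indices when $R\ge3$.

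## Appendix

### A. Proof of Lemma 3

We construct a flow from each $s\in S$ and split it into a part that follows the current $\theta$ and a remainder of small energy. Only the remainder contributes marked edges.

Let $\phi_s$ vanish on $S$ and satisfy $L\phi_s=h_s/n$ elsewhere. Then $\phi_s\ge0$ and $\sum_s\phi_s=\phi$. Put $r_s=\phi_s/\phi$ outside $S$. Both $h(x)=(h_s(x))_s$ and $r(x)=(r_s(x))_s$ are probability vectors. For $e=xy$, define
$$\sigma(e)=\|h(x)-h(y)\|_1+\|r(x)-r(y)\|_1,$$
omitting the second term if $e$ has an end in $S$.

*Step 1: An entropy bound.* We show that
$$\sum_ew(e)\sigma(e)^2\le8\ln k. \tag{3}$$
Let $\mathrm{Ent}$ denote Shannon entropy. If $u=\sum_i\lambda_iu_i$ is a mixture of probability vectors, Pinsker's inequality gives
$$\mathrm{Ent}(u)-\sum_i\lambda_i\mathrm{Ent}(u_i)=\sum_i\lambda_i\mathrm{KL}(u_i\,\|\,u)\ge\tfrac12\sum_i\lambda_i\|u_i-u\|_1^2. \tag{4}$$

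For $x\notin S$, the vector $h(x)$ is the average of its values at the neighbors of $x$. Apply (4), multiply by $\phi(x)\deg x$, and sum over $x$. Since $\mathrm{Ent}(h)=0$ on $S$,
$$\tfrac12\sum_{e=xy}w(e)\|h(x)-h(y)\|_1^2\le\langle\phi,L\,\mathrm{Ent}(h)\rangle=\langle L\phi,\mathrm{Ent}(h)\rangle\le\ln k.$$

Similarly, $r(x)$ is the mixture given by
$$\deg(x)\phi(x)r(x)=h(x)/n+\sum_{y\sim x,\ y\notin S}\phi(y)r(y).$$
Apply (4), drop the nonnegative terms involving $h(x)$, and sum in the same way. This gives
$$\tfrac12\sum_{e=xy:\ x,y\notin S}w(e)\|r(x)-r(y)\|_1^2\le\sum_{x\notin S}\ \sum_{z\in S,\ z\sim x}\phi(x)\,\mathrm{Ent}(r(x)).$$
The coefficients $\phi(x)$ on the right sum to $\mathbb P(\tau\ge1)\le1$, so the right side is at most $\ln k$. The two estimates imply (3).

*Step 2: The flows.* Orient each edge $e=xy$ so that $\phi(x)\ge\phi(y)$, and define
$$J_s(e)=\phi_s(x)-\phi_s(y)-\phi(x)h_s(y)+\phi(y)h_s(x).$$
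At $x\notin S$, the net outflow is $(L\phi_s)(x)-h_s(x)(L\phi)(x)=0$, because $h_s$ is harmonic there. At $z\in S$, it is
$$\sum_{y\sim z}\big(\phi(y)\mathbf 1_{z=s}-\phi_s(y)\big)=p(s)\mathbf 1_{z=s}-\pi(s,z).$$
Here we used $\sum_{y\sim z}\phi(y)=p(z)-1/n$ and $\sum_{y\sim z}\phi_s(y)=\pi(s,z)-\mathbf 1_{z=s}/n$, which follow by considering the last step of the walk. Thus $J_s$ carries $\pi(s,z)$ units from $s$ to each $z\ne s$.

Rearranging gives $J_s=\theta a_s+H_s$, where
$$a_s(e)=r_s(x)-h_s(y),\qquad H_s(e)=\phi(y)\big(r_s(x)-r_s(y)+h_s(x)-h_s(y)\big),$$
and $H_s(e)=0$ if $y\in S$. Note that $\sum_s|a_s|\le2$ and $\sum_s|H_s|\le w\sigma$. All of these quantities are rational.

*Step 3: Lines, segments, and bridges.* The current $\theta$ is acyclic and has total supply at most 1. Choose a positive integer $Q$ such that $Q\theta$ is integral, and decompose $\theta$ into at most $Q$ directed paths of weight $1/Q$. We call these paths *lines*.

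If $G$ is planar, we choose the lines as follows. Thicken the nodes into discs and the edges into bands, and draw $Q\theta(e)$ parallel strands in the band of $e$. In each disc, repeatedly join an incoming and an outgoing strand that are consecutive among the unmatched strands, until only one type remains. The resulting lines are pairwise disjoint arcs.

Fix $s$ and a line with edges $e_1,\dots,e_l$. For each level $u>0$, take the maximal runs of edges with $a_s>u$, directed forward, and those with $a_s<-u$, directed backward. Give each run weight $du/Q$. We call these weighted runs *segments*. Over all lines, they sum to the flow $\theta a_s$ and place total weight $\theta(e)|a_s(e)|$ on $e$.

The segment weight on this line is $1/(2Q)$ times the total variation of the sequence $0,a_s(e_1),\dots,a_s(e_l),0$. Summed over $s$, this variation is at most $4+\sum_i\sigma(e_i)$. By Cauchy-Schwarz, Lemma 2(b), and (3), the total weight $W$ of all segments satisfies
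$$W\le2+\tfrac12\sum_e\theta(e)\sigma(e)\le2+\tfrac72\ln n.$$

Next, decompose each $H_s$ into paths and cycles that follow its direction, with each path running from a node of positive net outflow to one of negative net outflow. Discard the cycles, and call the paths *bridges*. Since $H_s=J_s-\theta a_s$, the bridges for $s$ have total weight at most $p(s)$ plus the weight of the segments for $s$. All bridges together therefore have weight at most $1+W$.

*Step 4: The routes.* Regard each segment and bridge for $s$ as a single arc from its first node to its last. These weighted arcs have the same net outflows as $J_s$. Let $M$ be a common denominator of all weights and all $\pi(s,z)$. After scaling by $M$, the arcs decompose into cycles, which we discard, and $M\pi(s,z)$ paths from $s$ to each $z\ne s$. Expand these paths into routes, and add $M\pi(s,s)$ routes that consist of $s$ alone. This gives (i).

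Mark every bridge, both end nodes of every segment, and every single-node route. There are at most $(2+3W)M\le20M\ln n$ marked pieces. Furthermore,
$$N/M\le2\theta+w\sigma,\qquad N'/M\le w\sigma.$$
Lemma 2(b) and (3) now give (ii) and (iii).

For (iv), draw each use of a segment on its own parallel copy of its line, with all copies disjoint. Draw bridges through their bands and discs. Join consecutive arcs of a route through the center of their common disc, and end each route at the centers of its end discs. Routes with a common end then meet.

If two curves meet, at least one of them is not on a segment copy at that point. The point therefore lies in a disc or band of one of that route's marked pieces. The other route uses the same node or edge, so the two routes form a contact. ∎

### B. Proof of Lemma 4

We start at a random contact and switch routes repeatedly, doubling the number of available routes at each stage. This spreads one unit of flow from a single node at small cost in energy, which Lemma 2(a) allows only if that node is often visited.

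Write $\rho=64\ln n$ and $m=20\ln n$. We may assume $q\ge32\kappa$, since otherwise $q^2\le q<32\kappa$. Replacing every route by the same number of copies changes neither $q$ nor the hypotheses, so we may take $M$ as large as needed.

*Step 1: Moves.* Regard a contact $(i,j)$ as an entry in row $i$ and column $j$. Repeatedly delete rows and columns with fewer than $qM/4$ entries. The remaining set $P$ has $|P|\ge qM^2/2$.

For each $z=(i,j)\in P$, fix a shared node $y(z)$, an occurrence of it in a marked piece of route $i$, and an occurrence of it on route $j$. Order each row and each column by these positions along its route. For each integer $1\le b\le qM/4$, divide every remaining row and column into consecutive blocks with sizes in $[b,2b)$.

A *row move of size $b$* replaces the current entry by a uniformly random entry of its row block, and travels along the row's route between the two positions. Column moves are defined in the same way. Every move preserves the uniform distribution on $P$.

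We alternate the two kinds of move, starting from a uniformly random $z\in P$. Consider a move of size $b$ that follows a move of size $b^-$. Let $f^z(e)$ be the expected number of traversals of $e$ during this move, given $z$. Then
$$f^z(e)\le\frac{N(e)}{b^-},\qquad\mathbb E_zf^z(e)\le\frac{2bN(e)}{|P|}. \tag{5}$$

The first bound holds because the preceding move selects any particular route with probability at most $1/b^-$. The second holds because a given step of a route lies between the first and last positions of at most one block, and that block has probability less than $2b/|P|$. The second bound also applies to the initial move.

Call a row move *clean* if its block lies within one marked piece. If we count traversals only when the move is clean, then (5) holds with $N'$ in place of $N$.

*Step 2: The schedule.* Let $B$ and $D$ be the largest powers of two not exceeding $qM/(64m)$ and $qM/4$, respectively. Let $\lambda$ be the smallest power of two that is at least $\sqrt{\rho/\rho'}$. Put $\ell=\lceil\log_2(4n^2)\rceil$ and $\beta=B/(\lambda2^\ell)$, which is an integer when $M$ is large. The trip has three phases.

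1. For $j=0,\dots,\ell$, make a column move of size $2^j\beta$ and then a row move of size $\lambda2^j\beta$.
2. Continue alternating, with sizes $2B,4B,\dots,D$. This takes at most $\log_2(32m)$ moves.
3. Follow the route selected by the last move back to its first node.

The trip is a walk in $G$ from $y(z)$ to a node of $S$. Call it *good* if the initial move traverses no edge, all row moves in Phase 1 are clean, and the final node differs from $y(z)$. We bound the probability that each condition fails.

By (1), $\sum_ew(e)\le n^3$, so Cauchy-Schwarz gives $\sum_eN(e)\le8n^2M$. By (5), the first condition fails with probability at most $16\beta n^2M/|P|\le1/8$.

If a block is not clean, then the marked piece containing its first position ends before its last position. Distinct blocks of the same division give distinct pieces, so at most $mM$ blocks are not clean. The row sizes in Phase 1 sum to less than $2B$. Hence the second condition fails with probability at most $4BmM/|P|\le1/8$.

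By (i), at most $\kappa M$ routes start at $y(z)$. The third condition therefore fails with probability at most $\kappa M/D\le8\kappa/q\le1/4$. Thus the trip is good with probability at least $1/2$.

*Step 3: A lower bound on the energy.* Let $F^z(e)$ be the expected number of traversals of $e$, given $z$, omitting the initial move and any row moves in Phase 1 that are not clean. On a good trip, no traversal is omitted and $g_{y(z)}$ falls from 1 to 0. By Cauchy-Schwarz and Lemma 2(a),
$$\tfrac12\le\mathbb E_z\sum_{e=uv}F^z(e)\,|g_{y(z)}(u)-g_{y(z)}(v)|\le\sqrt{2\kappa}\ \mathbb E_z\|F^z\|.$$
Consequently,
$$1\le8\kappa\,\mathbb E_z\|F^z\|^2. \tag{6}$$

*Step 4: An upper bound on the energy.* Consider a group of $d$ moves in which both $b$ and $b^-$ double from each move to the next, so that $b/b^-$ is constant. For moves $i\le j$ in the group, (5) gives
$$\mathbb E_z\big[f_i^z(e)f_j^z(e)\big]\le2^{\,i-j+1}\,\frac b{b^-}\,\frac{N(e)^2}{|P|}.$$
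Summing over pairs of moves and over edges,
$$\mathbb E_z\Big\|\sum_jf_j^z\Big\|^2\le\frac{16d}{q}\,\frac b{b^-}\,\|N/M\|^2. \tag{7}$$

The counted moves form three such groups.

| Group | Number of moves | $b/b^-$ | Energy bound used in (7) |
|---|---|---|---|
| Row moves in Phase 1, counted when clean | $\ell+1$ | $\lambda$ | $\rho'$ |
| Column moves in Phase 1, except the first | $\ell$ | $2/\lambda$ | $\rho$ |
| Moves in Phase 2 | at most $\log_2(32m)$ | $2$ | $\rho$ |

In Phase 3, the expected number of traversals of $e$ is at most $N(e)/D$, which has squared norm at most $64\rho/q^2$. By the triangle inequality,
$$\mathbb E_z\|F^z\|^2=O\!\left(\frac{(\lambda\rho'+\rho/\lambda)\ln n+\rho\ln m}{q}+\frac{\rho}{q^2}\right)=O\!\left(\frac{\sqrt{\rho'}\,(\ln n)^{3/2}}{q^2}\right).$$
Substituting this into (6) proves the lemma. ∎
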